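# Online Assignment with Endogenous Supply: Tight Retention Bounds under Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform assigns requests to providers for $T$ periods and pays them a share of the revenue. Providers bear running costs and leave for good when their cumulative wealth runs low. We determine how much of this supply an online policy can retain when the request sequence is arbitrary but fixed in advance. Requests are divisible, with polynomially many per period.

Suppose that a clairvoyant platform paying a share of at most $r^*$ retains a fixed fraction $\beta$ of the providers. Given $\beta$ and any fixed share $r>r^*$, an admission lottery followed by a capped proportional-fair rule retains a fraction $\Omega(\beta^2/\log T)$. In the worst case this is optimal up to a constant factor. The rule uses neither costs nor wealth, and a hidden multiplicative quality factor does not affect it.

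Both the lottery and the higher share are needed. Consider pools that could cover all their costs at share $r^*$, with known bounded costs, known values and logarithmic initial buffers. The best guaranteed fraction is $\tilde\Theta(T^{-r^*/r})$ for deterministic policies, and $e^{-\Theta(\sqrt{\log T})}$ for randomized policies with $r=r^*$.

**CCS Concepts:** Theory of computation → Online algorithms; Networks → Network economics.

**Keywords:** endogenous supply, revenue sharing, online assignment, competitive analysis, proportional fairness

## 1 Introduction

Content platforms, crowdsensing markets and edge-computing exchanges obtain their capacity from providers who can quit. The platform's routing and revenue share determine who will still be there later. Liu et al. [16] model this with a departure law: each provider accumulates earnings minus a private running cost, and its chance of leaving rises as that balance falls. They contrast their model with AdWords, where inventory is fixed.

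For AdWords with small bids, an online policy can secure a $1-1/e$ fraction of the clairvoyant optimum on every request sequence, and no larger fraction is possible [13, 17]. We know of no counterpart for endogenous supply. The guarantee in [16] is relative to a stationary oracle. It assumes i.i.d. requests, costs that are a known function of learnable quality, and viable providers that already profit under uniform exploration. We ask what can be guaranteed against the best clairvoyant policy without these assumptions.

The first obstacle is that survival constrains every prefix of the sequence. A clairvoyant platform pays a provider in advance of a drop in its demand. An online platform knows neither whose demand will drop nor for how long, and later revenue cannot undo an exit.

The second obstacle is private cost. The platform cannot direct traffic toward fragile providers if it learns that they were fragile only when they leave.

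The third obstacle is analytical. It is natural to support only a random subset of providers, so that each faces less competition. But admitting one more provider changes everyone's earnings and hence all later decisions. The congestion that a provider meets therefore depends on its own presence.

We handle the first two obstacles by tracking the clairvoyant's entire earnings path, which requires no knowledge of costs. For the third, we allow any $k$ providers at most a $1-\theta^k$ fraction of a request. Under this cap, one extra provider changes every other provider's revenue account by at most a factor $\theta$, however long the process runs.

The results are the following.

- **An optimal policy for private costs.** With any fixed markup of the share, Lottery-PF achieves an $\Omega(\beta/\log T)$ fraction of the clairvoyant's retention, where $\beta$ is a known lower bound on the fraction that the clairvoyant retains. A parallel bound holds for profit when the clairvoyant's revenue is spread across providers (Theorem 3.6).
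- **A matching impossibility.** No online policy improves this order, even with known costs and bounded demand per provider (Theorem 3.7).
- **A power law for deterministic policies.** With known costs and values and a pool sustainable at share $r^*$, optimal deterministic retention decays with exponent exactly $r^*/r$ (Theorem 3.2).
- **The limit of assignment alone.** In the same setting, optimal randomized retention without a markup is $e^{-\Theta(\sqrt{\log T})}$ (Theorem 3.3).

## 2 Model and Problem Formulation

### 2.1 System Model

There is a set $\mathcal I$ of $n$ providers and a known horizon of $T$ periods. Period $t$ brings a set $\mathcal U_t$ of at most $N$ requests, one at a time. Request $u$ has gross value $R_{ui}\in[0,1]$ when served by provider $i$. The sequence is arbitrary and is fixed before the platform makes any random choice.

When $u$ arrives, the platform divides it among active providers in fractions $\pi_{ui}\ge0$ with $\sum_i\pi_{ui}\le1$. The per-period and cumulative gross revenues are

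$$G_{i,t}=\sum_{u\in\mathcal U_t}\pi_{ui}R_{ui},\qquad X_{i,t}=\sum_{s\le t}G_{i,s}.$$

Appendix A.8 extends the main retention guarantee to indivisible requests and noisy revenue.

**Departure dynamics.** We use the law of [16]. Provider $i$ has cost $c_i>0$ and initial buffer $W_{i,0}\ge0$. Under revenue shares $r_1,r_2,\dots$ its wealth is

$$W_{i,t}=W_{i,0}+\sum_{s\le t}(r_sG_{i,s}-c_i).$$

At the end of period $t$, an active provider stays with probability $\sigma(W_{i,t})$, where $\sigma(z)=(1+e^{-\kappa z})^{-1}$. Otherwise it exits permanently.

**Information structure.** Under *complete information*, the platform knows all costs and buffers and sees the values $R_{ui}$ on arrival. Under *private information*, it knows neither costs nor buffers. It sees only scores $a_{ui}\in[0,1]$, where $R_{ui}=q_ia_{ui}$ for a hidden quality $q_i\in(0,1]$. All our impossibility results hold under complete information.

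### 2.2 Retention and the Clairvoyant Benchmark

The *retention* $S$ of a policy is the expected number of providers that never exit. For a discount factor $\delta\in(0,1]$, put $Y_i=\sum_t\delta^{t-1}G_{i,t}$ and $Y=\mathbb E\sum_iY_i$. A policy with constant share $r$ has profit $(1-r)Y$.

An *$r$-policy* is one whose shares never exceed $r$. We compare an online $r$-policy with a clairvoyant $r^*$-policy, where $0<r^*\le r\le1$. The clairvoyant knows the whole instance and may react to exits, but it cannot foresee the exit draws. Its quantities carry a star. We call $\lambda=r/r^*$ the *markup*.

The pool is *sustainable* if some offline assignment satisfies $r^*X^*_{i,t}\ge c_it$ for all $i$ and $t$. Our main guarantee does not assume this.

### 2.3 Solvency

For $b>0$, provider $i$ is *$b$-solvent through period $t$* if

$$b+rX_{i,s}\ge c_is\qquad\text{for all }s\le t. \tag{1}$$

It is *$b$-solvent* if this holds through period $T$.

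Each of our algorithms computes a *plan*, meaning an online assignment that ignores exits, and executes it at the constant share $r$. Active providers receive their planned fractions, and the rest of each request may go to any active provider. For our algorithms, $X_{i,t}$ and solvency refer to the plan.

**Lemma 2.1 (Solvency and survival).**

*(a) If a plan makes $i$ $b$-solvent and $W_{i,0}\ge b+\kappa^{-1}\ln(2T)$, then $i$ is retained with probability at least $1/2$.*

*(b) Let $b\ge W_{i,0}+\kappa^{-1}\ln T$. Under any $r$-policy, the probability that $i$ is active after period $t$ without being $b$-solvent through $t$ is at most $1/T$.*

*Proof.* In (a), each period's exit probability is at most $e^{-\kappa(W_{i,0}-b)}\le1/(2T)$. In (b), an active provider has wealth below $W_{i,0}-b$ at the first violation of (1). It then stays with probability at most $e^{\kappa(W_{i,0}-b)}\le1/T$. ∎

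## 3 Optimal Online Co-Design

### 3.1 Why Both Levers Are Necessary

In the stationary objective of [16], assignment and contract are substitutes at the margin. Under arbitrary demand, neither a lottery nor a fixed markup can replace the other.

**Theorem 3.1 (The four regimes).** *Fix $\kappa$, $r^*$, $r$ and $w>1/\kappa$. Consider sustainable pools of any size, under complete information, with $c_i\le1$, $W_{i,0}=w\ln T$ and $N\le T^3$. As $T\to\infty$, the largest fraction $S/n$ that an online $r$-policy can guarantee is as follows.*

| | No markup ($r=r^*$) | Markup ($r>r^*$) |
|---|---|---|
| Deterministic | $\Theta(\ln T/T)$ | $\Theta\big((\ln T/T)^{r^*/r}\big)$ |
| Randomized | $e^{-\Theta(\sqrt{\ln T})}$ | $\Theta(1/\ln T)$ |

Appendix A.7 derives the table from the finite-horizon results below.

### 3.2 Deterministic Assignment

Define the *runway* of provider $i$ as $L_i=(b+rX_i)/c_i$, where $X_i$ is its planned revenue so far. The *power rule* divides each request to maximize

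$$\sum_i\min\{L_i,T\}^{1/\lambda}$$

over the providers not yet dropped. It drops $i$ at the end of period $t$ if $L_i<t$.

**Theorem 3.2 (Power law).** *Let $\lambda\ge1$ and $b>0$, and assume complete information.*

*(a) On every sustainable pool, the power rule keeps at least $\sum_i\min\{1,b/(c_iT)\}^{1/\lambda}$ providers $b$-solvent.*

*(b) Let every cost equal $c=r^*$. For every deterministic policy there is a sustainable instance with $N\le n(T+1)$ on which at most $\lambda+n\big((b+c)/(cT)\big)^{1/\lambda}$ providers are $b$-solvent.*

For large pools with $c\ll b\le cT$, the bounds agree in their leading constant. Appendix A.1 gives the proof. The instance in (b) uses one large burst of demand.

### 3.3 Randomized Assignment without a Markup

A lottery beats every power law even at the clairvoyant's share, but it cannot reach an inverse polylogarithmic fraction. Here and in Theorem 3.7, write

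$$\ell=\lceil b/r^*\rceil,\qquad H=T/\ell.$$

**Theorem 3.3 (No markup).** *Let $r=r^*$ and assume complete information.*

*(a) Let $K=\max\{16,\ln(1+NT)\}$. There is a randomized plan that, on every sustainable pool, keeps at least $ne^{-5\sqrt K}$ providers $2$-solvent in expectation.*

*(b) Let $H\ge1$. There is a distribution over sustainable instances with costs $r^*$ on which every online policy keeps at most $10n\,e^{-\sqrt{\ln H}/8}$ providers $b$-solvent in expectation.*

Appendix A.2 gives the plan and both proofs.

### 3.4 Assignment under Private Costs and Hidden Quality

Now let $\lambda>1$. For a parameter $b>0$, define

$$\theta=\frac{\lambda-1}{2\lambda},\qquad K=\ln\Big(1+\frac{NT}{b}\Big),\qquad \Gamma=\frac{4\lambda K}{(\lambda-1)^2}.$$

We write $x(E)=\sum_{i\in E}x_i$.

> **Algorithm 1: Lottery-PF**
>
> **Input:** markup $\lambda>1$, admission probability $p\in(0,1]$, offset $b>0$.
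>
> 1. Put each provider in the admitted set $B$ independently with probability $p$. Give each $i\in B$ an account $A_i=b$.
> 2. When request $u$ arrives, let $B_u=\{i\in B:a_{ui}>0\}$. Find the vector $x\ge0$ on $B_u$ that solves
> $$\max\ \sum_{i\in B_u}\ln(A_i+a_{ui}x_i)\quad\text{subject to}\quad x(E)\le1-\theta^{|E|}\ \text{ for all }E\subseteq B_u. \tag{2}$$
> 3. Plan $\pi_{ui}=x_i$ and add $a_{ui}x_i$ to $A_i$. Repeat steps 2 and 3 for the next request.

The maximizer is unique by strict concavity. Program (2) is a separable concave program over a polymatroid, and it reduces to sorting and isotonic regression [7, 15].

Let $A_j^B$ denote the account of $j$ when the admitted set is $B$. The caps in (2) yield the following property, proved in Appendix A.3.

**Lemma 3.4 (Stability under admission).** *For all sets $B,B'$, every $j\in B\cap B'$ and after every request,*

$$A_j^{B'}\ge\theta^{|B'\setminus B|}A_j^{B}.$$

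### 3.5 Theoretical Guarantees for Lottery-PF

**Tracking an earnings path.** Given an offline assignment $\pi^*$, call provider $i$ *covered* if it is admitted and

$$X^*_{i,t}\le\lambda\,(X_{i,t}+b)\qquad\text{for all }t. \tag{3}$$

At share $r$, a covered provider is never more than $b$ behind what $\pi^*$ would pay it at share $r^*$.

**Theorem 3.5 (Earnings guarantee).** *Under private information, fix any request sequence, any offline assignment $\pi^*$ and any weights $y_i\in[0,1]$. Then*

$$\mathbb E\sum_{i\text{ covered}}y_i\ \ge\ p\Big(\sum_iy_i-\Gamma pn\Big).$$

Appendix A.4 gives the proof. The statement involves no costs, so one run of the algorithm serves all cost vectors at once.

**Retention and profit.** Appendix A.5 converts coverage into guarantees under the logistic departure law. Both platforms face the same initial buffers, which may be of any size.

**Theorem 3.6 (Main guarantee).** *Let $\lambda>1$ and assume private information. For every instance and every clairvoyant $r^*$-policy, Lottery-PF satisfies*

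$$S\ \ge\ p\big(S^*-(\Gamma p+\kappa Tb/4)\,n\big). \tag{4}$$

*In particular, fix $\beta\in(0,1]$ and take $b\le\beta/(\kappa T)$ and $p=\min\{1,\beta/(4\Gamma)\}$.*

*(a) If $S^*\ge\beta n$, then $S\ge pS^*/2$.*

*(b) Suppose that $Y_i^*\le\bar Y$ always, that $Y^*\ge\beta n\bar Y$, and that $b\le\beta\bar Y/(4\lambda)$. Then $Y\ge pY^*/(4\lambda)$. The profit is therefore at least $(1-r)p/(4\lambda)$ times the clairvoyant's.*

For fixed $\lambda$, with $N$ and $1/b$ polynomial in $T$, we have $p=\Omega(\beta/\log T)$. Inequality (4) is linear in $S^*$, so it also holds in expectation over any random request sequence.

**Approximate scores.** Suppose only that $q_ia_{ui}\le R_{ui}\le\chi q_ia_{ui}$. Then Theorem 3.5 holds with $\chi\lambda$ in place of $\lambda$ in (3), so the share $\chi\lambda r^*$ suffices for (4). This covers the scalar-quality conversion model of [16] with a logistic link and conversion probabilities at most $\bar w<1$. The link then lies between $(1-\bar w)e^s$ and $e^s$, which gives $\chi=1/(1-\bar w)$.

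**Optimality.** Both the logarithm and the dependence on $\beta$ are necessary.

**Theorem 3.7 (Matching impossibility).** *Let $h$ be a positive integer and $D=\lceil4\lambda\rceil$, and suppose that $H\ge(D+2)^8$. There is a distribution over instances with costs $r^*$ and values in $\{0,1\}$ such that:*

1. *each provider has positive value for at most $D+1$ requests per period;*
2. *an offline assignment gives $n/h$ of the providers $X^*_{i,t}\ge t$ for all $t$, with $X^*_{i,T}=T$;*
3. *under every online policy, the expected number of $b$-solvent providers is at most*
$$\frac{96\lambda\ln(D+2)}{\ln H}\cdot\frac n{h^2}.$$

Appendix A.6 proves this and draws the following consequence. Fix $\beta\in(0,1)$ and $r^*<r<1$, and let $T\to\infty$. The optimal competitive ratio is then $\Theta(\beta/\log T)$, both for retention in the setting of Theorem 3.6(a) and for undiscounted profit in the setting of Theorem 3.6(b) with $\bar Y=T$. The constants do not depend on $\beta$.

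## 4 Related Work

The departure law and the two levers come from Liu et al. [16]. Mladenov et al. [18] and Huttenlocher et al. [11] study matching under known participation thresholds. Ben-Porat and Torkan [3] obtain tight regret bounds, up to logarithms, for i.i.d. users and public exposure thresholds. They also observe that private thresholds force linear regret. Our bounds address arbitrary demand, and the main one allows private costs. They do not improve those regret bounds in the settings where the latter apply.

The closest technique is greedy online maximization of Nash welfare [1, 2, 10], a form of proportional fairness [14]. Huang et al. [10, Lemma 5] show that, averaged over agents, the ratio of offline to online utility is logarithmic. Our bound (8) is their potential argument. By itself it protects providers only under a logarithmic markup. The caps and Lemma 3.4 let a lottery reduce this markup to any constant above one. Protecting every agent under adversarial arrivals can cost a factor of $n$ [9]. Persistent random priorities for all-or-nothing tasks appear in online set packing [6], where the ratios are polynomial in the task size.

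We also use several standard ideas. The markup is a form of resource augmentation [12]. Comparing runs with and without one provider follows the analysis of Ranking [5] and sampling lemmas in geometric optimization [8]. The tight-set description of (2) is due to Fujishige [7]. The power rule is a greedy rule for concave returns, a setting studied by Devanur and Jain [4], and its hard instance adapts the triangular construction of [13].

## 5 Conclusion

On sustainable pools with arbitrary demand, a fixed markup alone leaves polynomial attrition, and a lottery alone leaves attrition worse than any polylogarithm. Together they retain a $\Theta(1/\log T)$ fraction, and knowing the providers' costs does not improve that order.

These are worst-case results, and our constants make the guaranteed fractions small at practical horizons. Lottery-PF needs a lower bound on $\beta$ to set its admission rate. We do not treat the match-quality term in the objective of [16] or the learning of vector-valued quality. The sharp constants in the two randomized regimes remain open.

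## A Deferred Proofs and Auxiliary Results

In the hard instances all costs equal $r^*$. A *private request* has value $1$ for one provider and $0$ for the others. We treat exit draws as part of the policy's randomness. With these costs, $b$-solvency through period $t$ implies

$$\ell+\lambda X_{i,t}\ge t. \tag{5}$$

### A.1 Proof of Theorem 3.2

**Part (a).** Let $U(L)=\min\{L,T\}^{1/\lambda}$, and let $\Delta_u$ be the increase in $\sum_iU(L_i)$ at request $u$. Suppose that $i$ has not been dropped and has runway $L_i<T$ just after $u$. Then

$$\frac{rR_{ui}}{c_i}\,U'(L_i)\le\Delta_u. \tag{6}$$

Indeed, scaling the chosen fractions by $1-\epsilon$ loses at most $\epsilon\Delta_u$, by concavity. Giving a further fraction $\epsilon$ to $i$ is then feasible, and gains $\epsilon$ times the left side of (6), up to $o(\epsilon)$.

From now on, $L_i$ denotes the final runway. A provider dropped in period $\tau_i$ has $L_i<\tau_i\le T$. Since $U'$ is nonincreasing, (6) holds with this final value for every request through period $\tau_i$. Multiply (6) by the sustaining fractions $\pi^*_{ui}$ and sum. Using $rX^*_{i,\tau_i}/c_i\ge\lambda\tau_i$, we get

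$$\sum_u\Delta_u\ \ge\sum_{i\text{ dropped}}\lambda\tau_iU'(L_i)\ \ge\sum_{i\text{ dropped}}\lambda L_iU'(L_i)=\sum_{i\text{ dropped}}U(L_i).$$

The left side equals $\sum_iU(L_i)-\sum_iU(b/c_i)$. Every provider that is never dropped is $b$-solvent and has $U(L_i)=T^{1/\lambda}$. Their number is therefore at least $T^{-1/\lambda}\sum_iU(b/c_i)$.

**Part (b).** We build period 1 in rounds by simulating the policy. No exit draw occurs before that period ends, so the simulation is deterministic. Start with a pool containing all providers.

In each round, release requests one at a time, with value $1$ for pool members and $0$ for the others. End the round at the first count $M\le T$ at which some member has runway below $M$, and remove a member of least runway $L_{\min}$. This provider has no further request through period $M$, and one private request in each later period. It is not $b$-solvent. Offline, the round's $M$ requests sustain it.

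Stop when the pool is empty or a round reaches $T$ requests without ending. The remaining members then get a private request in every period, including the first. The instance is sustainable.

Consider a completed round that starts with $k>\lambda$ members. Let $\Sigma$ and $\Sigma'$ be the sums of $L_i+1$ over the pool at its start and after the removal. Each request adds at most $\lambda$ to the total runway. By minimality of $M$, we have $M\le L_{\min}+1\le\Sigma'/(k-1)$. Hence

$$\Sigma'\le\Sigma+\lambda M-(L_{\min}+1)\le\Sigma+\frac{(\lambda-1)\Sigma'}{k-1},
\qquad\text{so}\qquad
\frac{\Sigma'}{k-1}\le\frac\Sigma k\cdot\frac k{k-\lambda}.$$

Let $m$ be the final pool size, and assume $m>\lambda$, since otherwise we are done. The last round gives $\Sigma+\lambda T\ge mT$, that is, $T\le\frac\Sigma m\cdot\frac m{m-\lambda}$. Bernoulli's inequality gives $\frac k{k-\lambda}\le(1+\frac1{k-\lambda})^\lambda$. Therefore

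$$T\le\Big(\frac bc+1\Big)\prod_{k=m}^n\frac k{k-\lambda}\le\frac{b+c}c\Big(\frac n{m-\lambda}\Big)^\lambda.$$

Solving for $m$ proves the claim. ∎

### A.2 Proof of Theorem 3.3

**The plan for part (a).** Set

$$\alpha=K^{-1/2},\qquad\gamma=2^{-1-\sqrt K},\qquad m=\lceil1/(\alpha\gamma)\rceil,\qquad p=\frac\gamma{2e(K+1)m}.$$

Let $\Psi(x)=(1+x)^\alpha-1$ and $\psi=\Psi'$. All providers start *enrolled*, with counters $C_i=M_i=0$.

For request $u$, each enrolled provider bids $v_{ui}=R_{ui}\psi(C_i)$. List the $m$ highest bidders in order, breaking ties by index and padding with zero bids if necessary. Write the listed bids as $v_{(1)}\ge\dots\ge v_{(m)}$. Put $z_{ui}=v_{(2)}/v_{(1)}$ for the first listed provider, with $0/0=0$. Put $z_{ui}=1$ for the other listed providers and $z_{ui}=0$ for everyone else.

For each listed provider, add $R_{ui}$ to $M_i$ and $z_{ui}R_{ui}$ to $C_i$. At the end of period $t$, drop $i$ from enrollment if $1+M_i-\gamma C_i<c_it/r$. These steps are deterministic.

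Separately, admit each provider at the start, independently with probability $p$. Each request goes to the first admitted provider on its list, if there is one.

**Many providers are never dropped.** Put $e_{ui}=z_{ui}v_{ui}$ and $E_u=\sum_ie_{ui}$. The two largest terms of $E_u$ are equal, and all $m$ listed terms are at least $v_{(m)}$. So a listed provider has $2e_{ui}\le E_u$, and an enrolled but unlisted provider has $mv_{ui}\le E_u$.

Let $\mathcal O_i$ be the set of requests for which $i$ is enrolled but unlisted. Weighting these inequalities by a sustaining assignment $\pi^*$ gives $\sum_i\Xi_i\le0$, where

$$\Xi_i=\sum_ue_{ui}-2\sum_u(1-\pi^*_{ui})e_{ui}+m\sum_{u\in\mathcal O_i}\pi^*_{ui}v_{ui}.$$

Let $C_i$ and $M_i$ now be final values, and define

$$Z_i=\sum_u(1-\pi^*_{ui})z_{ui}R_{ui},\qquad V_i=\sum_{u\in\mathcal O_i}\pi^*_{ui}R_{ui}.$$

The function $\psi$ is decreasing, so the first sum in $\Xi_i$ is at least $\Psi(C_i)$ and the third is at least $\psi(C_i)V_i$. The running value of $Z_i$ never exceeds that of $C_i$, and its increments are at most $1$. The second sum is therefore at most a left Riemann sum of $\psi$ on $[0,Z_i]$, which is at most $\Psi(Z_i)+\psi(0)=\Psi(Z_i)+\alpha$.

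Put $x=1+Z_i$ and $y=1+C_i$, so that $x\le y\le e^K$. Since $\alpha\le1/4$,

$$\Xi_i\ge\tfrac12+y^\alpha-2x^\alpha+m\alpha y^{\alpha-1}V_i. \tag{7}$$

In particular, $\Xi_i\ge\frac12-e^{\sqrt K}$ for every $i$.

If $i$ is dropped in period $t$, then

$$1+M_i-\gamma C_i<c_it/r\le X^*_{i,t}\le M_i-Z_i+V_i,$$

so $V_i\ge x-\gamma y$. If $x\le2\gamma y$, then $2x^\alpha\le y^\alpha$, because $(2\gamma)^\alpha=1/2$. Otherwise $V_i\ge\gamma y$, and the last term of (7) is at least $y^\alpha$. In both cases $\Xi_i\ge1/2$. Since $\sum_i\Xi_i\le0$, at least $\frac n2e^{-\sqrt K}$ providers are never dropped.

**The lottery.** Fix such a provider $i$ and condition on its admission. It loses a request on which it is listed only if an earlier listed provider is admitted. This requires $z_{ui}=1$ and has probability at most $mp$.

For each integer $k\in[0,K]$, the expected value lost while the running counter satisfies $1+C_i<e^{k+1}$ is at most $mpe^{k+1}$. By Markov's inequality, this loss exceeds $\gamma e^k$ with probability at most $1/(2(K+1))$. So with probability at least $1/2$, the total loss is at most $\gamma(1+C_i)$ at all times. In that event, using the counters at the end of period $t$,

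$$X_{i,t}\ge M_i-\gamma(1+C_i)\ge c_it/r-2\qquad\text{for all }t.$$

Thus $i$ is $2$-solvent. Since $m\le2/(\alpha\gamma)$ and $K\ge16$, the expected number of such providers is at least

$$\frac{pn}4e^{-\sqrt K}\ \ge\ \frac{n\,(4e)^{-\sqrt K}}{64e\sqrt K\,(K+1)}\ \ge\ ne^{-5\sqrt K}.$$

**Part (b).** Let $Q=\lceil e^{\sqrt{\ln H}}\rceil$, $n=2Q$ and $t_j=\ell(2Q+1)^j$. Let $J$ be the largest index with $t_J\le T$. Since $2Q+1\le5e^{\sqrt{\ln H}}$, we have $J\ge\sqrt{\ln H}-3$.

Every provider gets one private request per period, except as follows. Epoch $j\in\{1,\dots,J\}$ consists of the $2s$ periods after $t_{j-1}$, where $s=Qt_{j-1}$. Split the providers uniformly at random into two halves. In each of the first $s$ periods, add one request for every pair from opposite halves, with value $2/n$ for those two providers only. A fair coin then selects one half, which gets no requests in the last $s$ periods. Offline, giving the pair requests to that half yields $s$ for each of its members, so the pool is sustainable.

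Call a provider *protected* if it received at least $s(1-2/Q)$ from this epoch's pair requests. Its revenue through $t_{j-1}$ is at most $2t_{j-1}$, and $\ell\le t_{j-1}$. By (5), a member of the selected half is solvent through $t_j$ only if it is protected.

Suppose the halves contain $x$ and $y$ protected providers. On each request between two protected providers, the fractions that they miss sum to at least one. Hence $xy\cdot2s/n\le(x+y)\cdot2s/Q$, which gives $\min\{x,y\}\le2n/Q$.

Suppose that $k$ providers are solvent through $t_{j-1}$. The number of them in a given half has variance at most $k/4$. So the smaller of the two counts has expectation at least $(k-\sqrt k)/2\ge(k-1)/4$. With probability at least $1/2$, the coin selects a half with at most $2n/Q$ protected providers. The expected number $n_j$ solvent through $t_j$ therefore satisfies

$$n_j\le\tfrac78n_{j-1}+\tfrac18+n/Q.$$

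It follows that $n_J\le(7/8)^Jn+1+8n/Q\le10n\,e^{-\sqrt{\ln H}/8}$. ∎

### A.3 Proof of Lemma 3.4

**Tight sets.** Let $x$ solve (2). Define the *urgency* of $i\in B_u$ by

$$\mu_i=\frac{a_{ui}}{A_i+a_{ui}x_i}>0.$$

Call a set $E$ *tight* if $x(E)=1-\theta^{|E|}$. We claim that all sets $\{i:\mu_i>\tau\}$ and $\{i:\mu_i\ge\tau\}$ are tight.

The vector $\mu$ is the gradient of the objective at $x$, so $x$ also maximizes $\langle\mu,\cdot\rangle$ over the feasible set. Moreover,

$$\langle\mu,x\rangle=\int_0^\infty x(\{\mu>\tau\})\,d\tau\le\int_0^\infty\big(1-\theta^{|\{\mu>\tau\}|}\big)\,d\tau.$$

The right side is attained by the feasible vector that gives $(1-\theta)\theta^{k-1}$ to the $k$-th most urgent provider. So equality holds for $x$. Each set in the claim equals $\{\mu>\tau\}$ on an interval of $\tau$ of positive length, and is therefore tight.

**Induction.** Put $\phi=\theta^{|B'\setminus B|}$, and use primes for the run with $B'$. The lemma holds initially. Suppose that it holds before request $u$ and fails for $j$ afterwards. Then $a_{uj}>0$ and $\mu'_j>\mu_j/\phi$. Define

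$$D'=\{k\in B'_u:\mu'_k\ge\mu'_j\},\qquad D=\{k\in B_u:\mu_k>\mu_j\},\qquad E=(D'\cap B)\setminus D.$$

The set $E$ contains $j$. Each $k\in E$ has $\mu'_k\ge\mu'_j>\mu_j/\phi\ge\mu_k/\phi$, so its accounts satisfy $A'_k<\phi A_k$ after the request. Before the request, $A'_k\ge\phi A_k$. Hence $x'_k<\phi x_k$, and summing gives $x'(E)<\phi\,x(E)$.

On the other hand, $D'$ is tight for $x'$ and $D$ is tight for $x$. Therefore

$$x'(E)=x'(D')-x'(D'\setminus E)\ge\theta^{|D'\setminus E|}\big(1-\theta^{|E|}\big),$$

$$x(E)=x(D\cup E)-x(D)\le\theta^{|D|}\big(1-\theta^{|E|}\big).$$

Since $|D'\setminus E|\le|D|+|B'\setminus B|$, these give $x'(E)\ge\phi\,x(E)$, a contradiction. ∎

### A.4 Proof of Theorem 3.5

**Part 1: total price.** For any set $B$, let $P_u^B$ be the largest urgency at request $u$ in the run with $B$. Set $P_u^B=0$ if $B_u$ is empty.

Because $\ln z\ge1-1/z$, request $u$ raises $\sum_{i\in B}\ln A_i$ by at least $\sum_i\mu_ix_i$. The providers of largest urgency form a tight set, so this increase is at least $(1-\theta)P_u^B$. Accounts lie in $[b,b+NT]$. Hence

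$$\sum_uP_u^B\le\frac{K|B|}{1-\theta}. \tag{8}$$

For every provider $i$, admitted or not, define

$$Q_i=\sum_u\pi^*_{ui}P_u^{B\setminus\{i\}},\qquad\bar Q=\theta\Big(\lambda-\frac1{1-\theta}\Big).$$

By Lemma 3.4, removing a provider lowers no other account, so $P_u^{B\setminus\{i\}}\le P_u^B$. Thus $\sum_iQ_i\le K|B|/(1-\theta)$. Since $(1-\theta)\bar Q=(\lambda-1)^2/(4\lambda)$, at most $\Gamma|B|$ providers have $Q_i>\bar Q$.

**Part 2: a low price implies coverage.** Let $i\in B$, and consider a request with $a_{ui}>0$ and $\pi_{ui}<1-\theta$. The tight set $\{k:\mu_k\ge\mu_i\}$ cannot be $\{i\}$, so it contains some $j\ne i$. Lemma 3.4 gives $A_j^B\ge\theta A_j^{B\setminus\{i\}}$. Therefore

$$\mu_i\le\mu_j\le P_u^{B\setminus\{i\}}/\theta.$$

Let $A_{i,t}$ be the account of $i$ at the end of period $t$. For every request $u$ through period $t$, whether or not $\pi_{ui}<1-\theta$, we obtain

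$$a_{ui}\le\frac{a_{ui}\pi_{ui}}{1-\theta}+\frac{A_{i,t}}\theta P_u^{B\setminus\{i\}}.$$

Multiply by $\pi^*_{ui}\le1$ and sum over those requests. If $Q_i\le\bar Q$, then

$$\sum_{u\text{ through }t}\pi^*_{ui}a_{ui}\le A_{i,t}\Big(\frac1{1-\theta}+\frac{Q_i}\theta\Big)\le\lambda A_{i,t}.$$

Multiplying by $q_i\le1$ gives (3). With approximate scores, this last step loses the factor $\chi$.

**Part 3: the lottery.** The variable $Q_i$ depends only on $B\setminus\{i\}$, so it is independent of the admission of $i$. By Parts 1 and 2,

$$\mathbb E\sum_{i\text{ covered}}y_i\ \ge\ p\sum_iy_i\,\mathbb P(Q_i\le\bar Q)\ \ge\ p\Big(\sum_iy_i-\Gamma\,\mathbb E|B|\Big).$$

Finally, $\mathbb E|B|=pn$. ∎

### A.5 Proof of Theorem 3.6

Couple the two platforms through independent uniform variables $\xi_{i,t}$ on $[0,1]$. On each platform, an active provider stays exactly when $\xi_{i,t}$ is at most $\sigma$ of its wealth there.

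Call $i$ *marginal* if $\sigma(W^*_{i,t}-b)<\xi_{i,t}\le\sigma(W^*_{i,t})$ in some period in which it is active for the clairvoyant. The wealth $W^*_{i,t}$ is determined before $\xi_{i,t}$ is drawn, and $\sigma'\le\kappa/4$. So $i$ is marginal with probability at most $\kappa Tb/4$.

Condition on all the $\xi_{i,t}$ and on the clairvoyant's run. This fixes an offline assignment $\pi^*$ and leaves the lottery's distribution unchanged. Suppose that $i$ is covered and not marginal. While it is active on both platforms, (3) gives

$$W_{i,t}\ge W_{i,0}+r^*X^*_{i,t}-rb-c_it\ge W^*_{i,t}-b.$$

By induction on $t$, it stays with Lottery-PF whenever it stays with the clairvoyant.

Apply Theorem 3.5 with $y_i=1$ if $i$ is retained by the clairvoyant and is not marginal, and $y_i=0$ otherwise. Taking expectations gives (4). The stated parameters satisfy $\Gamma p+\kappa Tb/4\le\beta/2$, which proves (a).

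For (b), a covered provider that is not marginal has realized cumulative revenue at least $X^*_{i,t}/\lambda-b$ for every $t$. This remains true after it exits the clairvoyant's platform, since $X^*_{i,t}$ is then constant. Summation by parts writes $Y_i$ as a fixed convex combination of cumulative revenues, so $Y_i\ge Y^*_i/\lambda-b$. Apply Theorem 3.5 with $y_i=Y^*_i/\bar Y$ for providers that are not marginal, and $y_i=0$ otherwise. This gives

$$Y\ge\frac p\lambda\Big(Y^*-\frac{\beta n\bar Y}2\Big)-pnb\ge\frac{pY^*}{4\lambda}.$$

The clairvoyant's profit is at most $Y^*$. ∎

### A.6 Proof of Theorem 3.7

**Construction.** Let $F$ be the largest power of two with $8F\ln(D+2)\le\ln H$, so that $F>\ln H/(16\ln(D+2))$. Take $F$ *families* of $h$ providers each, so $n=hF$. Independently in each family, choose one *true member* uniformly at random.

For each $g=1,2,4,\dots,F$ in turn, there are $2g$ epochs with group size $g$. This makes $J<4F$ epochs. Epoch $j$ runs from period $t_{j-1}+1$ to period $t_j$, where $t_j=\ell(D+2)^j$. Note that $t_J\le T/\sqrt H$.

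Through period $t_0$, everyone gets one private request per period. In epoch $j$, put $s=t_{j-1}$ and partition the families into groups of $g$ families.

- In each of the first $s$ periods, everyone gets a private request. Each group also gets $D$ *shared* requests, with value $1$ for its providers only.
- One family in each group is then selected uniformly and independently. In each of the next $Ds$ periods, only providers outside the selected families get a private request.

After $t_J$, only true members get a private request in each period.

Offline, give true members their private requests, and give each group's shared requests to the true member of its selected family. This proves claims 1 and 2.

**Attrition in one epoch.** Let $Z_i$ be the total value of shared requests that $i$ has received, over all epochs, before the selection in epoch $j$. If $i$ is selected and is solvent through $t_j$, then (5) gives $\ell+\lambda(2s+Z_i)\ge(D+2)s$. Since $\ell\le s$ and $D\ge4\lambda$, this requires $Z_i\ge Ds/(2\lambda)$.

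From one epoch to the next, $s$ grows by a factor of at least $6$ and $g$ at most doubles. So at most $\frac32FDs/g$ shared requests have arrived, and at most $3\lambda F/g$ providers meet the requirement. Each provider is selected with probability $1/g$, independently of the past. The expected number $n_j$ solvent through $t_j$ therefore satisfies

$$n_j\le\Big(1-\frac1g\Big)n_{j-1}+\frac1g\cdot\frac{3\lambda F}g.$$

**Accumulation.** After the epochs with $g=1$, this number is at most $3\lambda F$. After the $2g$ epochs of a later size $g$, it is at most $e^{-2}$ times its previous value, plus $3\lambda F/g$. Since $12e^{-2}+3<6$, induction bounds it by $6\lambda F/g$. Hence $n_J\le6\lambda$.

Nothing through period $t_J$ depends on which members are true. So the expected number of true members solvent through $t_J$ is at most

$$\frac{6\lambda}h=\frac{6\lambda}F\cdot\frac n{h^2}\le\frac{96\lambda\ln(D+2)}{\ln H}\cdot\frac n{h^2}.$$

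Every other provider has $X_{i,T}\le2t_J$. It violates (5) at $T$, because $(1+2\lambda)t_J<T$. This proves claim 3. ∎

**Competitive ratios.** Fix $\beta\in(0,1)$ and take $h=\lceil1/\beta\rceil-1$, so that $\beta<1/h\le2\beta$. Use buffers $w\ln T$ with $w>1/\kappa$, and let $b=(w+1/\kappa)\ln T$.

The offline assignment keeps each true member's wealth at or above its buffer, so it retains that member with probability $1-o(1)$. For large $T$ and $\delta=1$, this gives $S^*\ge\beta n$, $Y_i^*\le T$ and $Y^*\ge\beta nT$.

Online, Lemma 2.1(b) and claim 3 give $S=O(\beta^2n/\ln T)$. Revenue through $t_J$ is at most $2nT/\sqrt H$. Later revenue comes only from true members that are active after $t_J$. Applying Lemma 2.1(b) at $t_J$ gives $Y=O(\beta^2nT/\ln T)$. Averaging over the distribution yields a fixed hard instance for each objective. These bounds match Theorem 3.6.

### A.7 Proof of Theorem 3.1

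For the guarantees, apply Lemma 2.1(a) with $b=w\ln T-\kappa^{-1}\ln(2T)=\Theta(\ln T)$, which exceeds $2$ for large $T$. Theorems 3.2(a) and 3.3(a) give three entries of the table. For the fourth, apply Theorem 3.5 to a sustaining assignment, with offset $1$, unit weights and $p=1/(2\Gamma)$. Covered providers are $1$-solvent, and their expected number is at least $n/(4\Gamma)$.

For the impossibilities, apply Lemma 2.1(b) with $b=(w+1/\kappa)\ln T$. Use Theorem 3.2(b) with $n=T$, Theorem 3.3(b), and Theorem 3.7 with $h=1$. All these instances have $N\le T^3$ for large $T$. ∎

### A.8 Indivisible Requests and Noisy Revenue

Suppose now that request $u$ goes entirely to provider $i$ with probability $\pi_{ui}$. It then yields a random revenue in $[0,1]$ with conditional mean $R_{ui}$. The clairvoyant cannot foresee these draws.

**Proposition A.1.** *Let $\lambda>1$, $\epsilon\in(0,1)$ and $S^*\ge\beta n$. Run Algorithm 1 with parameters $\lambda$, $b=1$ and $p=\min\{1,\beta/(4\Gamma)\}$. Pay the share $r=\frac{1+\epsilon}{1-\epsilon}\lambda r^*$, assumed to be at most $1$, and give each admitted provider an initial grant of $1+\frac3{2\epsilon}\ln\frac8\beta$. Then $S\ge pS^*/2$.*

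*Proof.* Draw a recipient and a revenue for every request according to the plan, regardless of exits. Let hats denote realized cumulative revenues, and put $\zeta=\ln(8/\beta)$.

A variable $V\in[0,1]$ with mean $v$ satisfies $\mathbb Ee^{-2\epsilon V}\le e^{-2\epsilon(1-\epsilon)v}$ and $\mathbb Ee^{\epsilon V}\le e^{\epsilon(1+\epsilon)v}$. Apply the maximal inequality to the resulting nonnegative supermartingales. Each of the bounds

$$\hat X_{i,t}\ge(1-\epsilon)X_{i,t}-\frac\zeta{2\epsilon},\qquad\hat X^*_{i,t}\le(1+\epsilon)X^*_{i,t}+\frac\zeta\epsilon$$

then holds for all $t$, except with probability $\beta/8$.

If both hold and $i$ is covered, then $r\hat X_{i,t}\ge r^*\hat X^*_{i,t}-1-3\zeta/(2\epsilon)$. With the grant, its wealth is at least its wealth under the clairvoyant. Under the coupling of Appendix A.5, it is retained whenever the clairvoyant retains it.

Apply Theorem 3.5 with weight $1$ on providers that the clairvoyant retains and that satisfy the second bound, and weight $0$ on the rest. Then subtract the admitted providers that violate the first bound. This gives

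$$S\ge p\big(S^*-\beta n/8-\Gamma pn\big)-pn\beta/8\ge pS^*/2.\qquad∎$$
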